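\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\begin{document}
\title{Worst-Case Cost of Approximating Matrix Exponentials and Fractional Powers
Using the Arnoldi-OR Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To approximate $f(A)b$ with the Arnoldi-OR algorithm, one replaces $f$ by a rational
function $R=N/D$ and minimizes $\|N(A)b-D(A)x\|_2$ over a Krylov space. The known 2-norm
error bounds contain the condition number of $D(A)$. We determine what this factor costs,
in exact arithmetic, for the best real $R$ that can be fixed before seeing $A$ and $b$.
Let $A$ be Hermitian with spectrum in $[0,1]$ and at most one eigenvalue below a fixed
$\gamma\in(0,1)$, let $\|b\|_2=1$, and put $L=\log(1/\varepsilon)$ and
$g=\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma}$. As $\varepsilon\to0$, the number of Arnoldi
steps needed to guarantee error $\varepsilon$ is asymptotic to $L^3/(12\pi^2\alpha^2g)$ for
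$A^\alpha b$, $0<\alpha<1$. For $\exp(-tA)b$ with $t/L\to\infty$, it is asymptotic to
$L\log(t/L)/(g\log9.28903\ldots)$. In both cases a Krylov space of dimension $O(L)$ already
contains such an approximation. The proofs rest on a lower bound, valid for any real
continuous $f$, on the conditioning of the denominator of a real rational approximation.
\end{abstract}

\paragraph{2020 Mathematical subject classifications\,:}65F60; 65F35; 41A20; 41A25

\noindent{\bf Keywords\,:}{ rational functions, Arnoldi algorithm, lower bounds}

\section{Introduction}
Let $A$ be a square matrix and $b$ a unit vector, and suppose that $f(A)b$ is to be
approximated from the Krylov space
$\mathcal K_k(A,b):=\mbox{span}(b,Ab,\ldots,A^{k-1}b)$. The usual choice, Arnoldi-FA, is
$Q_kf(H_k)e_1$, where $Q_k$ holds the Arnoldi basis and $H_k:=Q_k^*AQ_k$. For a rational
function $R=N/D$ of degree $\nu:=\max\{\deg N,\deg D\}$, Chen, Greenbaum, and Wellen
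\cite{CGW} introduced an alternative, Arnoldi-OR. It uses $m=k+\nu-1$ Arnoldi steps to find
the vector $x_k\in\mathcal K_k(A,b)$ that minimizes $\|N(A)b-D(A)x_k\|_2$. Other functions
are handled by first approximating them by rational ones. If $A$ is Hermitian with spectrum
$\Lambda(A)\subset[0,1]$, the bounds in \cite[Sec.~3]{CGW} give
\begin{equation}
\|R(A)b-x_k\|_2\le\kappa(D)\min_{\deg p<k}\,\max_{\lambda\in\Lambda(A)}|R(\lambda)-p(\lambda)|,
\qquad
\kappa(D):=\frac{\max_{[0,1]}|D|}{\min_{[0,1]}|D|}. \label{cgw}
\end{equation}
There is much freedom in the choice of $R$. One can raise its degree, or multiply $N$ and
$D$ by a common factor that flattens $D$. One might therefore hope that $\kappa(D)$ can be
made small, or that it has little effect on the actual error. We show that both hopes fail
for $f(x)=e^{-tx}$ and for $f(x)=x^\alpha$, $0<\alpha<1$.

There is earlier evidence of the difficulty. In \cite[Sec.~4.4]{CGW}, the denominator of an
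approximation to the exponential was seen to become ill-conditioned as $t$ grew, and
Arnoldi-OR fell behind Arnoldi-FA in the 2-norm. For the Hermitian method Lanczos-OR, the
loss of conditioning under refinement of a quadrature rule is pointed out in \cite{CGMM},
and large optimality ratios for $A^{-q}b$ are found numerically in \cite{ACGMM}. These
observations concern particular rational functions. Approximation with a constraint on
$\kappa(D)$ was studied in \cite{KT}, and it is applied to matrix functions in \cite{SPSU},
where the resulting loss of accuracy is measured experimentally. For Arnoldi-FA, on the
other hand, Chen and Persson \cite{CP} prove that the error in $A^\alpha b$, for Hermitian
positive definite $A$, is within a factor $\frac12(\kappa(A)^{1/2}+\kappa(A)^{-1/2})$ of the
best possible.

Throughout, arithmetic is exact, polynomials have real coefficients, $\|\cdot\|$ is the
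maximum norm on $[0,1]$, and
\[
0<\varepsilon\le1/16,\qquad L:=\log(1/\varepsilon),\qquad h:=\log9.28903\ldots,
\]
so that $e^{-h}$ is Halphen's constant. Constants may depend on the fixed parameters
$\alpha$, $\gamma$, and $a$, but not on $\varepsilon$, $t$, or the degrees.

In Section 2, we bound $\kappa(D)$ from below for an arbitrary real continuous $f$, in terms
of the rational degree needed to approximate $f$ on short intervals. In Section 3, we show
that this bound is asymptotically sharp for our two functions. {\em For $f(x)=e^{-tx}$, let
$\kappa_*$ be the infimum of $\kappa(D)$ over all $N$ and $D$ of degree at most $\nu$ with
$\|f-N/D\|\le\varepsilon$, common factors being allowed. If $\nu\ge L$, then}
\begin{equation}
\log\kappa_*\sim\frac Lh\,\log\frac{tL}{\nu^2}
\qquad\mbox{as }L\to\infty\mbox{ and }tL/\nu^2\to\infty. \label{mainkappa}
\end{equation}
Thus each decimal digit of accuracy costs about one power of $tL/\nu^2$.

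Sections 4 and 5 concern the algorithm itself. For a class $\mathcal C$ of pairs $(A,b)$,
let $m(\mathcal C)$ be the least value of $k+\nu-1$ for which some $k\ge1$ and some $N$ and
$D$, with $D\ne0$ on $[0,1]$, give
\begin{equation}
\|f(A)b-x_k\|_2\le\varepsilon\qquad\mbox{for all }(A,b)\in\mathcal C. \label{success}
\end{equation}
The rational function may depend on $f$, $\varepsilon$, and $\mathcal C$, but not on the
individual pair. We consider two classes. In both, $A$ is Hermitian, of any size, with
$\Lambda(A)\subset[0,1]$, and $\|b\|_2=1$.

In the class $\mathcal O_\gamma$, where $0<\gamma<1$, at most one eigenvalue of $A$ lies
below $\gamma$. {\em With $g:=\log\frac{1+\sqrt\gamma}{1-\sqrt\gamma}$, we have, as
$\varepsilon\to0$,}
\begin{equation}
m(\mathcal O_\gamma)\sim\left\{\begin{array}{ll}
\dfrac{L\log(t/L)}{hg} & \mbox{for }f(x)=e^{-tx},\mbox{ provided }t/L\to\infty,\\[3mm]
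\dfrac{L^3}{12\pi^2\alpha^2g} & \mbox{for }f(x)=x^\alpha .
\end{array}\right. \label{mainoutlier}
\end{equation}
The upper bounds here come from (\ref{cgw}), so the step count predicted by (\ref{cgw})
cannot be improved even in its leading constant. By comparison, the best 2-norm
approximation from the Krylov space has error at most $\varepsilon$ for some $k=O(L)$.

In the class $\mathcal E_\delta$, the vector $b$ is almost an eigenvector:
$\|Ab-\lambda b\|_2\le\delta$ for some $\lambda\in[0,1]$. {\em There is an absolute constant
$K_0$ such that, for any fixed $a\ge1$ and $\delta=\varepsilon^a$, we have, as
$\varepsilon\to0$,}
\begin{equation}
m(\mathcal E_\delta)=\left\{\begin{array}{ll}
\Theta(\sqrt{tL}\,) & \mbox{for }f(x)=e^{-tx},\mbox{ provided }K_0L\le t\le\varepsilon^{-a},\\[1mm]
\varepsilon^{-1/(2\alpha)+o(1)} & \mbox{for }f(x)=x^\alpha .
\end{array}\right. \label{maineig}
\end{equation}
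These are the costs of a fixed polynomial approximation on all of $[0,1]$. On the same
class, Arnoldi-FA has error at most $2t\delta$ or $2\delta^\alpha$, respectively, from the
first step on.

\section{A Lower Bound for the Denominator}
In this section, $f$ is any real continuous function on $[0,1]$ with $\|f\|\le1$. For
$0<r\le1$, let $d(r)$ be the least degree of a rational function that is within
$9\varepsilon$ of $f$ on $[0,r]$. This is a nondecreasing function of $r$. Define
\[
G(N,D;\lambda):=\log\frac{\max\{\|N\|,\|D\|\}}{|D(\lambda)|}.
\]
{\em Let $0<r_0\le r_1\le\cdots\le r_l$ with $r_{l-1}\le1$, and let $N$ and $D\not\equiv0$
be polynomials of degree at most $\nu$ such that}
\begin{equation}
|N-fD|\le8\varepsilon|D|\quad\mbox{on }[0,r_{l-1}]. \label{hyp}
\end{equation}
{\em Then for every $\lambda\in[0,r_0]$,}
\begin{equation}
G(N,D;\lambda)\ge\sum_{n=1}^l d(r_{n-1})\log\frac{r_n}{r_{n-1}}-3\nu\sqrt{r_l}-l(L+8).
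\label{general}
\end{equation}
Note that if (\ref{hyp}) holds on all of $[0,1]$, then $\|N\|\le2\|D\|$, and so
\begin{equation}
|D(\lambda)|\le2e^{-G(N,D;\lambda)}\|D\|. \label{small}
\end{equation}
Note also that (\ref{hyp}) is preserved when $N$ and $D$ are multiplied by any nonzero
polynomial, even one with roots in $[0,1]$. This is what will connect (\ref{general}) to
Arnoldi-OR.

To prove (\ref{general}), we count sign changes against a best approximation, as in the
theorem of de la Vall\'ee Poussin, and use Jensen's formula to turn the resulting zeros into
growth. Growth is measured by Cartan's form of the Nevanlinna characteristic,
\[
\Phi(s):=\frac1{2\pi}\int_0^{2\pi}\log\max\{|N|,|D|\}(\lambda+se^{i\vartheta})\,d\vartheta .
\]
Since $\log\max\{|N|,|D|\}$ is subharmonic, $\Phi$ is a nondecreasing convex function of
$\log s$, and $\Phi(r_0)\ge\log|D(\lambda)|$. The disk $|z|\le s$ lies in the ellipse with
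foci $0$ and $1$ through $-s$. On that disk, the Bernstein--Walsh inequality bounds any
polynomial $P$ of degree at most $\nu$ by
$(\sqrt s+\sqrt{1+s})^{2\nu}\|P\|\le e^{2\nu\sqrt s}\|P\|$. Taking $s=2r_l$, we find
\[
G(N,D;\lambda)\ge\Phi(r_l)-\Phi(r_0)-3\nu\sqrt{r_l}.
\]
It therefore suffices to show, for $r=r_{n-1}$, $\rho=r_n$, and $d=d(r)$, that
\begin{equation}
\Phi(\rho)-\Phi(r)\ge d\log(\rho/r)-L-8. \label{onestep}
\end{equation}

This is clear if $d=0$. Otherwise, let $R_*=N_*/D_*$ be the best approximation to $f$ on
$[0,r]$ of degree at most $d-1$, in lowest terms, and let $j$ be its degree ($j=0$ if
$R_*\equiv0$). Its error is greater than $9\varepsilon$ and at most $1$. By the
equioscillation theorem \cite[Thm.~24.1]{ATAP}, this error is attained with alternating
signs at $d+j+1$ points. After cancellation, $R:=N/D$ is continuous on $[0,r]$ and within
$8\varepsilon$ of $f$. Hence $R-R_*$ alternates in sign at the same points, with modulus
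greater than $\varepsilon$. For real $\phi$, define the polynomial
\[
F_\phi:=ND_*-N_*D+\frac\varepsilon8\left(DD_*\cos\phi+ND_*\cos2\phi+NN_*\cos3\phi\right).
\]
Since $|R|,|R_*|\le2$ on $[0,r]$, the function $F_\phi/(DD_*)$ differs from $R-R_*$ by at
most $7\varepsilon/8$ there. It follows that $F_\phi\not\equiv0$ and that $F_\phi$ has at
least $d+j$ zeros in $[0,r]$. These lie in the disk $|z-\lambda|\le r$. If $I_\phi(s)$
denotes the mean of $\log|F_\phi|$ on the circle $|z-\lambda|=s$, Jensen's formula gives
\begin{equation}
I_\phi(\rho)-I_\phi(r)\ge(d+j)\log(\rho/r). \label{jensen}
\end{equation}

Now fix $z\in\mathbb C$ and put $U:=\max\{|N|,|D|\}\cdot\max\{|N_*|,|D_*|\}$, evaluated at
$z$. Clearly $|F_\phi(z)|\le3U$. In the other direction, $e^{3i\phi}F_\phi(z)$ is a
polynomial of degree at most $6$ in $e^{i\phi}$, with coefficients
\[
ND_*-N_*D,\qquad\frac\varepsilon{16}DD_*,\qquad\frac\varepsilon{16}ND_*,\qquad
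\frac\varepsilon{16}NN_* .
\]
One of these has modulus at least $\varepsilon U/32$. This is immediate unless $U=|N_*D|$,
and in that case $|ND_*|\ge U/2$ or $|ND_*-N_*D|\ge U/2$. By Mahler's inequality
\cite{Mahler}, no coefficient of a polynomial of degree at most $6$ exceeds $\binom63=20$
times the geometric mean of its modulus on the unit circle. Therefore
\[
\frac1{2\pi}\int_0^{2\pi}\log|F_\phi(z)|\,d\phi\ge\log\frac{\varepsilon U}{640}.
\]
Let $\Phi_*$ be defined like $\Phi$, with $N_*$ and $D_*$. Averaging (\ref{jensen}) over
$\phi$, and using the upper estimate on the outer circle and the lower estimate on the inner
one, we obtain
\[
\Phi(\rho)-\Phi(r)+\Phi_*(\rho)-\Phi_*(r)\ge(d+j)\log(\rho/r)-\log(1920/\varepsilon).
\]
Finally, $\Phi_*$ is convex in $\log s$ and equals $j\log s+O(1)$ as $s\to\infty$, so
$\Phi_*(\rho)-\Phi_*(r)\le j\log(\rho/r)$. Since $\log1920<8$, this proves (\ref{onestep})
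and hence (\ref{general}).

\section{Optimally Conditioned Denominators}
We now evaluate (\ref{general}) for our two functions and construct approximations that
match it.

\subsection{Matrix Exponential} \label{subsec:exp}
Let $f(x)=e^{-tx}$. Gonchar and Rakhmanov \cite{GR} proved that the best approximation of
degree $j$ to $e^{-y}$ on $[0,\infty)$ has error $e^{-(h+o(1))j}$. Fix $0<\theta\le1/2$. We
first show that there is a constant $K=K(\theta)\ge2$ such that, for all large $L$,
\begin{equation}
d(r)\ge(1-\theta)L/h\qquad\mbox{if }KL/t\le r\le1. \label{dexp}
\end{equation}
After rescaling, we have a rational function $R_0$ of degree at most $d(r)$ within
$9\varepsilon$ of $e^{-x}$ on $[0,KL]$. For $y\ge0$, put
\[
x:=\frac{KLy}{KL+y},\qquad u:=y-x=\frac{y^2}{KL+y},\qquad
V(u):=\Big(\sum_{n<j}\frac{u^n}{n!}\Big)^{-1},\qquad
j:=\Big\lceil\frac{\theta L}{4h}\Big\rceil .
\]
Then $0<V\le1$, and $0\le V(u)-e^{-u}\le\min\{1,u^j/j!\}$ by Taylor's theorem. If $y\le2L$,
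then $u\le4L/K$, so $u^j/j!\le(16eh/(K\theta))^j\le\varepsilon$ when $K$ is large enough. If
$y\ge2L$, then $x\ge L$, so $e^{-x}\le\varepsilon$. In either case,
\[
|R_0(x)V(u)-e^{-y}|\le9\varepsilon+e^{-x}\left(V(u)-e^{-u}\right)\le10\varepsilon .
\]
As a function of $y$, $R_0(x)V(u)$ is rational of degree at most $d(r)+2j$. Hence
$d(r)+2j\ge(1-o(1))L/h$, which gives (\ref{dexp}).

Suppose now that $\nu\ge L$, that $KL/t\le r\le L^2/\nu^2$, and that (\ref{hyp}) holds on
$[0,r]$. Taking $l=1$, $r_0=r$, and $r_1=L^2/\nu^2$ in (\ref{general}), we find for large
$L$ that
\begin{equation}
G(N,D;\lambda)\ge(1-\theta)\frac Lh\log\frac{L^2}{\nu^2r}-5L,\qquad0\le\lambda\le r.
\label{Gexp}
\end{equation}
Since $\theta$ is arbitrary, the choice $r=KL/t$, together with (\ref{small}), proves the
lower bound in (\ref{mainkappa}).

For the upper bound, put $w:=tx/L$, so that $f=e^{-Lw}$. By \cite{GR}, there is a rational
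function $N_1/D_1$ in lowest terms, of degree at most $j_1=(1+o(1))L/h$, within
$\varepsilon/2$ of $e^{-Lw}$ for $w\ge0$. We will perturb it so as to control its
denominator. Normalize $D_1$ to be positive for $w\ge0$ and equal, up to sign, to the
product of the factors $(w-\zeta)/(1+|\zeta|)$ over its roots $\zeta$. Then
\begin{equation}
|D_1(w)|\le\max\{1,|w|\}^{j_1},\qquad w\in\mathbb C. \label{D1}
\end{equation}
Let $B$ be the product of those factors whose roots lie in the closed sector
$\Sigma:=\{|\arg(\zeta+1)|\le\pi/4\}$, and let $\Gamma$ be the boundary of the sector
$\{|\arg(z+2)|\le\pi/3\}$. There is an absolute constant $c\in(0,1)$ such that
$|z-\zeta|\ge c(1+|\zeta|)$ when $\zeta\in\Sigma$ and $z\in\Gamma$, and also when
$\zeta\notin\Sigma$ and $z\ge0$. Consequently,
\[
|B(w)/B(z)|\le c^{-j_1}D_1(w),\qquad w\ge0,\quad z\in\Gamma .
\]

Now let $j:=j_1+\lceil\theta L\rceil$, so that $j\le L$ for large $L$. Put
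$D_0(w):=(1+w)^j$, and let $N_0$ be the polynomial of degree less than $\deg B$ that
interpolates $e^{-Lw}D_0(w)$ at the roots of $B$, with $N_0=0$ if there are none. By
Hermite's formula,
\[
e^{-Lw}D_0(w)-N_0(w)=\frac1{2\pi i}\int_\Gamma\frac{B(w)}{B(z)}\,
\frac{e^{-Lz}D_0(z)}{z-w}\,dz,\qquad w\ge0.
\]
The unbounded contour is allowed because $e^{-Lz}$ decays exponentially in the sector. For
$z=-2+se^{\pm i\pi/3}$, we have $|z-w|\ge1$ and $|e^{-Lz}D_0(z)|\le(e^{2-s/2}(1+s))^L$. It
follows that
\[
|e^{-Lw}D_0(w)-N_0(w)|\le e^{C_1L}D_1(w),\qquad w\ge0,
\]
for an absolute constant $C_1>0$. Define
\[
\eta:=\tfrac12\varepsilon e^{-C_1L},\qquad N_2:=N_1+\eta N_0,\qquad D_2:=D_1+\eta D_0 .
\]
Then $|N_2-e^{-Lw}D_2|\le\varepsilon D_1\le\varepsilon D_2$ for $w\ge0$. So $N_2/D_2$ has
degree $j$ and error at most $\varepsilon$. By (\ref{D1}),
\begin{equation}
\eta(1+w)^j\le D_2(w)\le2(1+w)^j,\qquad w\ge0. \label{D2}
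\end{equation}
Moreover, for complex $w$ with $|w|\ge2$, we have
$\eta|D_0(w)|\ge\eta2^{-L}|w|^{\theta L}|w|^{j_1}$. This exceeds $|D_1(w)|$ once $|w|$ is
larger than a constant $K'(\theta)$. In terms of the variable $x$, we conclude that
\begin{equation}
\log\kappa(D_2)\le j\log(1+t/L)+O(L),\qquad D_2\ne0\mbox{ for }|x|>K'L/t. \label{expupper}
\end{equation}

It remains to use the spare degree. Let $l:=\lfloor\nu/j\rfloor\ge\nu/(2L)$ and
\[
W(x):=T_l(1+2L/t)-T_l(1-2x),
\]
where $T_l$ is the Chebyshev polynomial. Since $W$ vanishes when $w=-1$, the function
$(W/(1+w))^j$ is a polynomial. Multiplying $N_2$ and $D_2$ by it gives polynomials $N$ and
$D$ of degree at most $lj\le\nu$, and (\ref{D2}) shows that $\eta\le D/W^j\le2$ on $[0,1]$.
From $T_l(1+2L/t)\ge1+2l^2L/t$, we get $\kappa(W)\le1+t/(l^2L)\le1+4tL/\nu^2$. Thus
\[
\log\kappa(D)\le\left(1/h+\theta+o(1)\right)L\log(1+4tL/\nu^2)+O(L).
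\]
Letting $\theta\to0$ completes the proof of (\ref{mainkappa}).

\subsection{Fractional Powers} \label{subsec:pow}
Let $f(x)=x^\alpha$. Stahl \cite{Stahl} proved that the best approximation of degree $j$ on
$[0,1]$ has error asymptotic to $4^{1+\alpha}\sin(\pi\alpha)e^{-2\pi\sqrt{\alpha j}}$. On
$[0,r]$, the error is multiplied by $r^\alpha$. Hence, for a constant $C$,
\begin{equation}
d(e^s\varepsilon^{1/\alpha})\ge\frac\alpha{4\pi^2}(s-C)^2,\qquad C\le s\le L/\alpha .
\label{dpow}
\end{equation}
Suppose that (\ref{hyp}) holds on $[0,1]$, that $\nu\le L^4$, and that
$0\le\lambda\le L^9\varepsilon^{1/\alpha}$. In (\ref{general}), use the radii
$e^s\varepsilon^{1/\alpha}$, with $s$ an integer, that lie between
$L^9\varepsilon^{1/\alpha}$ and $L^{-8}$. Then $s$ runs from $O(\log L)$ to
$L/\alpha-O(\log L)$, and the two subtracted terms in (\ref{general}) are $O(L^2)$. Summing
(\ref{dpow}) gives
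\begin{equation}
G(N,D;\lambda)\ge(1-o(1))\frac{L^3}{12\pi^2\alpha^2}. \label{Gpow}
\end{equation}

This is matched by the approximations with tapered poles of Herremans, Huybrechs, and
Trefethen \cite{HHT}, whose convergence for general $\alpha$ has been analyzed by Xiang and
coauthors \cite{XXYZ}. For completeness, we derive the estimate that we need. Fix $x>0$, and
put $\psi(y):=xe^{\alpha y}/(x+e^y)$ and $y_n:=2\pi\sqrt{n/\alpha}$. The integral of $\psi$
over the real line is $\pi x^\alpha/\sin\pi\alpha$. We claim that, uniformly in $x>0$,
\begin{equation}
\sum_{n\ge1}\frac\pi{\sqrt{\alpha n}}\,\psi(y_n)-\int_{-\infty}^\infty\psi(y)\,dy=O(1).
\label{quad}
\end{equation}

Choose $u_0\in\{1,3\}$ with $|\log x-u_0|\ge1$. The integral over $y<u_0$ is $O(1)$. The
poles of $\omega(y):=(1-e^{-i\alpha y^2/(2\pi)})^{-1}$ in the right half-plane are the
points $y_n$, with residues $1/(2i\sqrt{\alpha n})$. Let $\tilde\omega$ equal $\omega$ above
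the real axis and $\omega-1$ below it, so that
\[
|\tilde\omega(u+iv)|\le(e^{\alpha u|v|/\pi}-1)^{-1},\qquad u>0 .
\]
Apply the residue theorem to $\psi\omega$ in the half-strip $u>u_0$, $|v|<2\pi$, and to
$\psi$ in its lower half. The contours can be closed along $u=2\pi\sqrt{(n+1/2)/\alpha}$,
where $\omega$ is bounded and $\psi\to0$ as $n\to\infty$. We find that the sum in
(\ref{quad}) minus $\int_{u_0}^\infty\psi$ equals the integral of $\psi\tilde\omega$ around
the half-strip, minus $2\pi i$ times the residues of $\psi\tilde\omega$ at $\log x\pm i\pi$
if $\log x>u_0$. On the left side of the half-strip, $\psi$ and $\tilde\omega$ are bounded.
On the horizontal sides, $|\psi\tilde\omega|\le e^{\alpha u}/(e^{2\alpha u}-1)$, which is
integrable. Each residue has modulus at most $x^\alpha/(x^\alpha-1)$ and occurs only when
$x>e$. This proves (\ref{quad}).

Replacing $x$ by $xe^{y_j}$ in (\ref{quad}), we obtain numbers $a_n>0$ with
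\[
x^\alpha=\sum_{n\ge1}a_n\frac x{x+e^{y_n-y_j}}+O(e^{-2\pi\sqrt{\alpha j}}),\qquad x\ge0.
\]
The error is at most $\varepsilon/2$ for some $j\sim L^2/(4\pi^2\alpha)$. In the disk
$|x-1/2|\le1$, each term with $n>j$ is analytic and bounded by $6$ times its value at $x=1$.
The sum of these terms is therefore $O(1)$ there, and a Taylor polynomial of degree $O(L)$
approximates it to within $\varepsilon/2$ on $[0,1]$. The result is a rational function of
degree $O(L^2)$ and error at most $\varepsilon$, with denominator
$D=\prod_{n\le j}(x+e^{y_n-y_j})$. Its poles are negative, and since
$\sum_{n\le j}\sqrt n\ge\frac23j^{3/2}$,
\begin{equation}
\log\kappa(D)=\sum_{n=1}^j\log(1+e^{y_j-y_n})\le j\log2+\frac{2\pi}{3\sqrt\alpha}\,j^{3/2}
\sim\frac{L^3}{12\pi^2\alpha^2}. \label{powupper}
\end{equation}

\section{Upper Bounds on the Number of Steps}
Let $(A,b)\in\mathcal O_\gamma$, so that $\Lambda(A)\subset\{\lambda\}\cup[\gamma,1]$ for
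some $\lambda\in[0,1]$. For $0<\sigma<\gamma/2$, let $E_\sigma$ be the closed region bounded
by the ellipse with foci $\gamma$ and $1$ through $2\sigma$, and let $e^{g_\sigma}$ be its
Bernstein parameter. Then $g_\sigma\to g$ as $\sigma\to0$. A function that is analytic and
bounded by $1$ in $E_\sigma$ can be approximated on $[\gamma,1]$ by a polynomial of degree
$l$ with error at most $2e^{-g_\sigma l}/(e^{g_\sigma}-1)$ \cite[Thm.~8.2]{ATAP}.

Let $R=N/D$ be the approximation in (\ref{expupper}) or (\ref{powupper}), constructed for
accuracy $\varepsilon/2$. For fixed $\sigma$ and $\theta$, its poles eventually have real
parts at most $\sigma$. Hence $|D(x)/D(z)|\le(1+2/\sigma)^\nu$ for $x\in[\gamma,1]$ and
$z\in E_\sigma$. Approximating $1/D$, we obtain a polynomial $M$ of degree $l$ with
\[
|1-DM|\le C_\sigma(1+2/\sigma)^\nu e^{-g_\sigma l}\quad\mbox{on }[\gamma,1].
\]
The polynomial $p:=R(\lambda)+(N-R(\lambda)D)M$ has degree at most $\nu+l$ and satisfies
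\[
R-p=(R-R(\lambda))(1-DM),
\]
which vanishes at $\lambda$. By (\ref{cgw}), condition (\ref{success}) holds with
$k=\nu+l+1$ for some $l$ with $g_\sigma l\le\log\kappa(D)+O_\sigma(\nu+L)$. Here $\nu=O(L)$
for the exponential and $\nu=O(L^2)$ for powers, so the terms involving $\nu+L$ are of lower
order than (\ref{mainoutlier}). Inserting (\ref{expupper}) or (\ref{powupper}), and then
letting $\sigma,\theta\to0$, proves the upper bounds in (\ref{mainoutlier}).

For comparison, both functions $f$ are analytic and bounded by $2$ in
$\{\mbox{Re}\,z>0,\ |z|<2\}$. It follows that $(f(z)-f(\lambda))/(z-\lambda)$ is bounded by
$16/\gamma$ in $E_{\gamma/4}$. This is immediate if $|z-\lambda|\ge\gamma/4$, and otherwise
it follows from the maximum principle in the disk $|z-\lambda|\le\gamma/4$. If $M$
approximates this quotient to within $\varepsilon$ on $[\gamma,1]$, then
$f(\lambda)+(x-\lambda)M(x)$ approximates $f$ to within $\varepsilon$ on $\Lambda(A)$. Thus a
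Krylov space of dimension $O(L)$ contains an approximation with error at most $\varepsilon$.

For the class $\mathcal E_\delta$, take $D=1$ and $k=\nu+1$, so that $x_k=N(A)b$. For
$t\ge L$, polynomial degree $O(\sqrt{tL})$ suffices to approximate $e^{-tx}$ to within
$\varepsilon$ on $[0,1]$ \cite{SV}. The best polynomial approximation of degree $\nu$ to
$x^\alpha$ on $[0,1]$ has error of exact order $\nu^{-2\alpha}$ \cite{Bernstein}. These facts
give the upper bounds in (\ref{maineig}).

As for Arnoldi-FA, if $\|(A-\lambda I)b\|_2\le\delta$, then also
$\|(H_k-\lambda I)e_1\|_2\le\delta$. Now $|f(x)-f(\lambda)|$ is at most $t|x-\lambda|$ or
$|x-\lambda|^\alpha$. Expanding in eigenvectors, and using Jensen's inequality in the second
case, we see that $f(A)b$ and $Q_kf(H_k)e_1$ are both within $t\delta$ or $\delta^\alpha$ of
$f(\lambda)b$. This gives the bounds stated after (\ref{maineig}).

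\section{Constructing a difficult problem for any prescribed rational function}
Let $N$, $D$, and $k$ be given, with $m=k+\nu-1$, and assume that (\ref{success}) holds for
one of our two classes. Both classes contain all $1$ by $1$ problems, for which $x_k=R(A)b$.
Hence $\|f-R\|\le\varepsilon$. We will construct problems with one eigenvalue $\lambda$ that
has almost no influence on the Arnoldi-OR polynomial unless $m$ is large.

For the class $\mathcal O_\gamma$, set $\delta:=1/2$. For the class $\mathcal E_\delta$, set
$\gamma:=0$ and $g:=0$. Let $\xi_0,\ldots,\xi_m$ be the roots of the Chebyshev polynomial of
degree $m+1$ for $[\gamma,1]$, and for $\lambda\in[0,1]$ define
\[
A:=\mbox{diag}(\lambda,\xi_0,\ldots,\xi_m),\qquad
b:=\Big(\sqrt{1-\delta^2},\ \frac\delta{\sqrt{m+1}},\ \ldots,\ \frac\delta{\sqrt{m+1}}\Big)^T .
\]
This pair belongs to the class in question. Let $p$ be the polynomial of degree less than
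$k$ that minimizes $\sum_n(N-Dp)(\xi_n)^2$. Note that $p$ does not depend on $\lambda$. By
orthogonality, $x_k=(p+q)(A)b$, where $q$ minimizes
\begin{equation}
(1-\delta^2)D(\lambda)^2\left(R(\lambda)-p(\lambda)-q(\lambda)\right)^2
+\frac{\delta^2}{m+1}\sum_n(Dq)(\xi_n)^2 \label{ls}
\end{equation}
over polynomials of degree less than $k$. With $q$ ranging over all such nonzero
polynomials, define
\[
\mu(\lambda):=\max_q\frac{(Dq)(\lambda)^2}{\sum_n(Dq)(\xi_n)^2}.
\]
For a given value $v=q(\lambda)$, the smallest value of the sum in (\ref{ls}) is
$D(\lambda)^2v^2/\mu(\lambda)$. Minimizing over $v$, we find
\[
R(\lambda)-(p+q)(\lambda)=
\frac{R(\lambda)-p(\lambda)}{1+(1-\delta^2)(m+1)\mu(\lambda)/\delta^2}.
\]
Condition (\ref{success}), applied to the first component of the error, shows that the left
side has modulus at most $\varepsilon+\varepsilon/\sqrt{1-\delta^2}\le3\varepsilon$. It
follows that
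\begin{equation}
|f(\lambda)-p(\lambda)|\le4\varepsilon+3\varepsilon(m+1)\mu(\lambda)/\delta^2,
\qquad0\le\lambda\le1. \label{key}
\end{equation}

Next we bound $\mu$. If $P$ has degree at most $m$ and Chebyshev coefficients $c_n$ on
$[\gamma,1]$, then the Cauchy--Schwarz inequality and discrete orthogonality give
\[
\max_{[\gamma,1]}P^2\le(2m+1)\Big(c_0^2+\frac12\sum_{n=1}^mc_n^2\Big)\le2\sum_nP(\xi_n)^2 .
\]
Also, $\|P\|\le e^{gm}\max_{[\gamma,1]}|P|$, by the Bernstein--Walsh inequality. Each pair
$(Nq,Dq)$ has degree at most $m$ and satisfies (\ref{hyp}) on $[0,1]$. Using (\ref{small}),
we obtain
\begin{equation}
\mu(\lambda)\le2e^{2gm}\min\{1,\ 4e^{-2G_*(\lambda)}\},\qquad
G_*(\lambda):=\inf_qG(Nq,Dq;\lambda). \label{mu}
\end{equation}
The lower bounds (\ref{general}), (\ref{Gexp}), and (\ref{Gpow}) all apply to $G_*$, with any
upper bound for $m$ in the role of $\nu$.

\subsection{One Outlying Eigenvalue}
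Here $\delta=1/2$. If $|f(\lambda)-p(\lambda)|>8\varepsilon$ at some point $\lambda$, then
(\ref{key}) gives $\mu(\lambda)>1/(3(m+1))$, and (\ref{mu}) gives
\begin{equation}
gm\ge G_*(\lambda)-\tfrac12\log(24(m+1)). \label{steps}
\end{equation}
It remains to find such a point close to $0$.

For $f(x)=x^\alpha$, we may assume that $m\le L^4$, since otherwise there is nothing to
prove. By \cite{Bernstein} and scaling, the error of $p$ on $[0,L^9\varepsilon^{1/\alpha}]$
is at least $cL^{9\alpha}\varepsilon L^{-8\alpha}$, which exceeds $8\varepsilon$ for large
$L$. Thus (\ref{steps}) holds at some point of this interval, and (\ref{Gpow}) gives
$gm\ge(1-o(1))L^3/(12\pi^2\alpha^2)$.

For $f(x)=e^{-tx}$, put $Z:=\log(t/L)\to\infty$. We may assume that $m\le LZ^2$. Let
$r:=Z^5L/t$, which tends to $0$. If $|f-p|\le8\varepsilon$ on $[0,r]$, then $p(rx)$
approximates $e^{-trx}$ on $[0,1]$ with error at most $8\varepsilon$, with degree at most
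$LZ^2$, and with $\kappa(D)=1$. Since $trL/(LZ^2)^2=Z\to\infty$, this contradicts
(\ref{mainkappa}) with $8\varepsilon$ in place of $\varepsilon$. Thus (\ref{steps}) holds at
some $\lambda\le r$. For each fixed $\theta$, inequality (\ref{Gexp}) eventually applies
with this $r$ and with $\nu=LZ^2$, and it gives
\[
G_*(\lambda)\ge(1-\theta)\frac Lh(Z-9\log Z)-5L .
\]
Hence $gm\ge(1-o(1))LZ/h$. This completes the proof of (\ref{mainoutlier}).

\subsection{A Perturbed Eigenvector}
Here $g=0$. We claim that for all $0<r\le1$ and $\rho\ge r$,
\begin{equation}
X:=d(r)\log\frac\rho r-3m\sqrt\rho-L-8\ \le\ \log\frac{3(m+1)}{\delta^2}. \label{eig}
\end{equation}
Suppose not. By (\ref{general}), $G_*\ge X$ on $[0,r]$, so (\ref{mu}) gives
$\mu\le8e^{-2X}\le\delta^2/(m+1)$ there. By (\ref{key}), $|f-p|\le7\varepsilon$ on $[0,r]$.
We can therefore apply (\ref{general}) a second time, now to the pair $(p,1)$, and conclude
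that
\[
\max\{\|p\|,1\}\ge e^X>3(m+1)/\delta^2 .
\]
But $\mu\le2$ on all of $[0,1]$, so (\ref{key}) also gives
$\|p\|\le1+4\varepsilon+6\varepsilon(m+1)/\delta^2\le(m+1)/\delta^2$. This contradiction
proves (\ref{eig}).

Now let $\delta=\varepsilon^a$. For the exponential, let $K_0:=K(1/2)$ be the constant in
(\ref{dexp}). Since $\sqrt{tL}\le t\le\varepsilon^{-a}$, we may assume that
$m+1\le\varepsilon^{-a}$. Take $r=K_0L/t$ and $\rho=e^{6h(a+1)}r$. Then
$d(r)\log(\rho/r)\ge3(a+1)L$, and (\ref{eig}) gives $3m\sqrt\rho\ge L$ for large $L$. That
is, $m\ge c\sqrt{tL}$.

For powers, we may assume that $m+1\le\varepsilon^{-1/\alpha}$. Take
$r=e^s\varepsilon^{1/\alpha}$ and $\rho=e^sr$, where $s=C'L^{1/3}$. By (\ref{dpow}), if the
constant $C'$ is large enough, then $d(r)\log(\rho/r)\ge(2a+1/\alpha+3)L$ for large $L$.
Again (\ref{eig}) gives $3m\sqrt\rho\ge L$, and so
$m\ge\varepsilon^{-1/(2\alpha)}e^{-C'L^{1/3}}$. This completes the proof of (\ref{maineig}).

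\section{Further Remarks}
We have shown that the condition number in the Arnoldi-OR error bound (\ref{cgw}) reflects a
real cost. Where $f$ needs a rational function of high degree on a short interval, the
denominator of any accurate approximation must be small, and so must its polynomial multiples
of moderate degree. The residual norm then gives almost no weight to an eigenvalue in that
interval, even if $b$ is nearly the corresponding eigenvector. Our examples are real diagonal
matrices, so the lower bounds also hold for any larger class of problems that contains them.

The results concern a rational function and a step count fixed for a whole class, and the
eigenvalue $\lambda$ in Section 5 depends on $N$, $D$, and $k$. They do not cover a rational
function fitted to the given $A$ and $b$, as in the experiments of \cite[Sec.~4.4]{CGW}, or a
stopping step chosen separately for each problem. Nor do they cover the use of Arnoldi-OR on
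each term of a partial fractions decomposition \cite[Sec.~4.2]{CGW}, which never weights the
error by the full denominator.

If complex coefficients are allowed, then (\ref{general}) can be applied to the real pair
$\mbox{Re}(N\bar D)$ and $|D|^2$, of degree at most $2\nu$. This gives the lower bound in
(\ref{mainkappa}) with half the constant. We do not know whether complex coefficients
actually help. It would also be of interest to find the analogues of (\ref{mainkappa}) and
(\ref{mainoutlier}) when $[0,1]$ is replaced by a two-dimensional numerical range, where the
counting of sign changes is not available.

\end{document}
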